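# EXPANDING AT THE MERGE: A SHORT PROOF OF THE ERROR-ORDER CLASSIFICATION FOR GELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best local repair of a merged two-layer GELU network has error of first, second, or third order in the update scale, or no error at all. We give a short, self-contained proof of this classification, which is due to Anonymous (2026). A single second-order Taylor expansion, centered at the merged model, shows that the error of every nearby network is comparable to the size of three explicit coefficients per neuron. All four regimes can be read from these coefficients. The independence of the corresponding features follows by subtracting ReLU from GELU and comparing tails. The argument uses two derivatives of the activation and four input moments, where the original uses four and eight. The moment exponent four is optimal.

## 1 INTRODUCTION

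Task arithmetic merges fine-tuned models by summing their weight updates (Ilharco et al., 2023), which are often stored at low rank (Hu et al., 2022). In a nonlinear network, the resulting change in output generally differs from the sum of the separate changes. For a base $\theta_0$ and task directions $a,b$, the merged parameter and the desired function are

$$\bar\theta=\theta_0+\varepsilon(a+b),\qquad g_\varepsilon=f_{\theta_0+\varepsilon a}+f_{\theta_0+\varepsilon b}-f_{\theta_0}.\tag{1}$$

Anonymous (2026, Theorem 1) determined how well a nearby two-layer GELU network, subject to a rank budget, can approximate $g_\varepsilon$. Their proof works order by order at $\theta_0$. It solves a quadratic repair equation, computes the cubic residual of the solution, and shows that this residual is outside the range of the Jacobian. A local inverse estimate then confines all minimizers, first near the direct sum and again near the repaired path.

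Two observations shorten the proof. First, **expanding at $\bar\theta$ puts the quadratic and cubic obstructions in one formula**. The cubic obstruction appears in a coefficient that does not depend on the candidate network, so its lower bound requires no knowledge of the minimizer. Second, **GELU minus ReLU has derivative features with pairwise different decay rates** along a generic ray. Their independence follows by looking at the largest term.

**Relation to existing approaches.** The only earlier proof of the classification that we know is that of Anonymous (2026). We retain its row-scaling repair, its treatment of insufficient rank and exact additivity, and its use of a generic line to separate Gaussian exponents. Proving independence by ordering tails is classical for mixtures (Teicher, 1963) and is developed for neurons by Zhang (2024). Related independence results cover bias-free GELU neurons (Mijoski and Karbevski, 2026) and tanh derivative features (Bioli et al., 2026).

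Comparing a function distance with Taylor coefficients is the strong-identifiability method of mixture theory (Chen, 1995; Gassiat and van Handel, 2014). Nguyen et al. (2024) apply it to neural experts, including GELU experts. Expansions about moving centers occur in Heinrich and Kahn (2018), and Hidekel and Raviv (2026) show empirically that the linearization point matters when predicting merge interference. Our contribution is the tail comparison (8), the expansion (11), and the proof they give. No result from these papers is assumed.

## 2 SETTING AND THE CLASSIFICATION

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The exact GELU (Hendrycks and Gimpel, 2016) and its first two derivatives are

$$\sigma(z)=z\Phi(z),\qquad \sigma'(z)=\Phi(z)+z\phi(z),\qquad \sigma''(z)=(2-z^2)\phi(z).\tag{2}$$

In particular, $|\sigma(z)|\le|z|$, and $\sigma',\sigma''$ are bounded. The base $\theta_0=(W,V)\in\mathbb R^{m\times d}\times\mathbb R^{k\times m}$ computes

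$$f_{\theta_0}(x)=\sum_{i=1}^m v_i\sigma(z_i(x)),\qquad z_i(x)=w_i^\top x+\beta_i,$$

where $w_i^\top$ are the rows of $W$ and $v_i$ the columns of $V$. All networks share the biases $\beta_i$. Parameters carry the Frobenius norm.

Write $a=(P,Q)$ and $b=(R,S)$. We regard rows as linear forms, $p_i(x)=(Px)_i$ and $r_i(x)=(Rx)_i$, and denote the columns of $Q,S$ by $q_i,s_i$. Thus $q_ir_i$ and $v_ip_ir_i$ are $\mathbb R^k$-valued polynomials in $x$.

**Assumption 1 (Base and input law).** For all $i$ and all $l\ne i$, we have $w_i\neq0$, $v_i\ne0$, and $(w_i,\beta_i)\ne\pm(w_l,\beta_l)$. The input law $\mu$ has a density that is positive almost everywhere on some nonempty open set, and $\mathbb E_\mu\|x\|^4<\infty$.

This is the original assumption with the eighth moment weakened to the fourth. Errors are measured in $\mathcal H=L^2(\mu;\mathbb R^k)$. The two compatibility conditions require, for every $i$,

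$$\mathsf S_2:\quad p_i=0\ \text{or}\ r_i=0;\qquad p_i\ne0\Rightarrow s_i\in\mathbb Rv_i;\qquad r_i\ne0\Rightarrow q_i\in\mathbb Rv_i,\tag{3}$$

$$\mathsf S_\infty:\quad p_i\ne0\Rightarrow(r_i,s_i)=(0,0);\qquad r_i\ne0\Rightarrow(p_i,q_i)=(0,0).\tag{4}$$

Note that $\mathsf S_\infty$ implies $\mathsf S_2$. Given integer budgets $R_W,R_V\ge0$, let $\mathcal K$ be the closed cone of updates $(X,Y)$ with $\operatorname{rank}X\le R_W$ and $\operatorname{rank}Y\le R_V$. The budget is *adequate* if $a+b\in\mathcal K$. The optimal local error is

$$E(\varepsilon)=\min\big\{\|f_{\theta'}-g_\varepsilon\|_{\mathcal H}:\ \theta'-\theta_0\in\mathcal K,\ \|\theta'-\theta_0\|\le\eta\big\}.\tag{5}$$

The objective is continuous and the feasible set is nonempty and compact, so the minimum is attained.

**Theorem 1 (Local error-order classification).** *Fix the directions and budgets, and let Assumption 1 hold. For each sufficiently small $\eta>0$, the behavior of $E(\varepsilon)$ as $\varepsilon\downarrow0$ is given by Table 1.*

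Table 1: The four regimes.

| Budget | Compatibility | $E(\varepsilon)$ |
|---|---|---|
| Inadequate | Any | $\Theta(\varepsilon)$ |
| Adequate | $\mathsf S_2$ fails | $\Theta(\varepsilon^2)$ |
| Adequate | $\mathsf S_2$ holds, $\mathsf S_\infty$ fails | $\Theta(\varepsilon^3)$ |
| Adequate | $\mathsf S_\infty$ holds | $0$ |

## 3 WHY ONE EXPANSION GIVES ALL FOUR REGIMES

This section contains the whole proof. Throughout, $\varepsilon$ is sufficiently small. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the base, directions, budgets and input law, but not on $\varepsilon$, the radius $\eta\le1$, or the candidate $\theta'$. The merged model has preactivations and readouts

$$\bar z_i=z_i+\varepsilon(p_i+r_i),\qquad \bar v_i=v_i+\varepsilon(q_i+s_i).$$

### 3.1 Independence from the tails

Consider families $A=(A_{ij})$, with $1\le i\le m$ and $0\le j\le2$, in which $A_{ij}:\mathbb R^d\to\mathbb R^k$ is a homogeneous polynomial of degree $j$, possibly zero. On this finite-dimensional space, define

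$$|A_{ij}|=\max_{\|x\|=1}\|A_{ij}(x)\|,\qquad |A|=\sum_{i,j}|A_{ij}|,\qquad T_\varepsilon A=\sum_{i,j}A_{ij}\,\sigma^{(j)}(\bar z_i).$$

**Lemma 2 (Stable independence).** *There is $\lambda\in(0,1]$ such that, for all small $\varepsilon\geq 0$ and all $A$,*

$$\lambda|A|\le\|T_\varepsilon A\|_{\mathcal H}\le\lambda^{-1}|A|.\tag{6}$$

*Proof.* By (2), $\|T_\varepsilon A(x)\|\lesssim|A|(1+\|x\|^2)$, and the right side is square integrable. This gives the upper bound. By dominated convergence on a basis, it also gives $T_\varepsilon\to T_0$ in operator norm. It therefore suffices to show that $T_0$ is injective, and we may take $k=1$.

Suppose that $T_0A=0$ in $\mathcal H$ with $A\ne0$. The function $T_0A$ is real analytic and vanishes almost everywhere on an open set, so it vanishes on $\mathbb R^d$. Choose $u$ outside the zero sets of the nonzero $A_{ij}$ and not orthogonal to any nonzero vector among the $w_i$ and $w_i\pm w_l$. On the ray $x=tu$ we then have $z_i=\alpha_it+\beta_i$, with $\alpha_i\ne0$ and $(\alpha_i,\beta_i)\ne\pm(\alpha_l,\beta_l)$ for $i\ne l$.

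Put $\tau(z)=\sigma(z)-\max(z,0)$. For $z\ne0$,

$$\tau(z)=-|z|\Phi(-|z|),\qquad \tau'(z)=z\phi(z)-\operatorname{sgn}(z)\Phi(-|z|),\qquad \tau''(z)=(2-z^2)\phi(z).$$

L'Hôpital's rule gives $\Phi(-|z|)\sim\phi(z)/|z|$, so $|\tau^{(j)}(z)|\sim|z|^j\phi(z)$ as $|z|\to\infty$, for $j=0,1,2$.

For large $t$, each $z_i$ has constant sign. Replacing $\sigma$ by $\tau$ in the identity $T_0A(tu)=0$ therefore gives

$$\sum_{i,j}A_{ij}(u)\,t^j\tau^{(j)}(z_i)=\ell(t)\tag{7}$$

for an affine function $\ell$. The left side tends to zero, so $\ell=0$. Moreover,

$$|t^j\tau^{(j)}(z_i)|\asymp t^{2j}e^{-z_i^2/2}\qquad(t\to\infty).\tag{8}$$

Of any two of these $3m$ functions, one is negligible relative to the other. For the same neuron, the powers of $t$ differ. For different neurons, the polynomial $z_i^2-z_l^2$ is nonconstant, because $\alpha_i^2=\alpha_l^2$ and $\alpha_i\beta_i=\alpha_l\beta_l$ would force $(\alpha_i,\beta_i)=\pm(\alpha_l,\beta_l)$. Its exponential thus outweighs every power of $t$. Hence one nonzero term of (7) dominates all the others, contradicting $\ell=0$. □

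### 3.2 The error of an arbitrary candidate

Write a candidate as $\theta'=\bar\theta+\delta$ with $\delta=(C,D)$. Let $c_i(x)=(Cx)_i$, and let $d_i$ be the columns of $D$. Associate with $\theta'$ the family

$$\boxed{\begin{aligned}
A_{i0}&=d_i,\\
A_{i1}&=\bar v_ic_i+\varepsilon^2(q_ir_i+s_ip_i),\\
A_{i2}&=\varepsilon^2v_ip_ir_i-\tfrac12\varepsilon^3(q_ir_i^2+s_ip_i^2).
\end{aligned}}\tag{9}$$

The last coefficient is the same for every candidate. Since $\bar v_i\to v_i\ne0$,

$$\|\delta\|\lesssim|A|+\varepsilon^2,\qquad |A|\lesssim\|\delta\|+\varepsilon^2.\tag{10}$$

**Theorem 3 (Two-sided error estimate).** *Let $n=3$ if $\mathsf S_2$ holds and $n=2$ otherwise. There is $\eta_0\in(0,1]$ such that, uniformly over $\|\theta'-\theta_0\|\le\eta_0$,*

$$\tfrac\lambda2|A|-o(\varepsilon^n)\ \le\ \|f_{\theta'}-g_\varepsilon\|_{\mathcal H}\ \le\ \tfrac2\lambda|A|+o(\varepsilon^n).$$

*Proof.* Fix a neuron and drop its index. For a fixed linear form $h$, define $\rho_h$ by

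$$\sigma(\bar z-\varepsilon h)=\sigma(\bar z)-\varepsilon h\,\sigma'(\bar z)+\tfrac12\varepsilon^2h^2\sigma''(\bar z)+\rho_h .$$

Taylor's theorem gives $\rho_h=\frac12\varepsilon^2h^2[\sigma''(\xi)-\sigma''(\bar z)]$, with $\xi$ between $\bar z-\varepsilon h$ and $\bar z$. The bracket is bounded and tends to zero pointwise, and $h^2\in L^2(\mu)$. By dominated convergence, $\|\rho_h\|_{L^2(\mu)}=o(\varepsilon^2)$.

The neuron's contribution to $g_\varepsilon$ is

$$\begin{aligned}
&(v+\varepsilon q)\,\sigma(\bar z-\varepsilon r)+(v+\varepsilon s)\,\sigma(\bar z-\varepsilon p)-v\,\sigma(\bar z-\varepsilon(p+r))\\
&\quad=\bar v\,\sigma(\bar z)-\varepsilon^2(qr+sp)\,\sigma'(\bar z)-\big[\varepsilon^2vpr-\tfrac12\varepsilon^3(qr^2+sp^2)\big]\sigma''(\bar z)\\
&\qquad+v(\rho_r+\rho_p-\rho_{p+r})+\varepsilon(q\rho_r+s\rho_p).
\end{aligned}$$

The last line has norm $o(\varepsilon^2)$. If $p=0$ or $r=0$, its first term vanishes identically and its norm is $o(\varepsilon^3)$.

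Since $\sigma'$ and $\sigma''$ are bounded, the neuron's contribution to $f_{\theta'}$ is

$$(\bar v+d)\,\sigma(\bar z+c)=(\bar v+d)\,\sigma(\bar z)+\bar vc\,\sigma'(\bar z)+O\big(\|\delta\|^2(1+\|x\|^2)\big).$$

Subtracting and summing over neurons gives

$$f_{\theta'}-g_\varepsilon=T_\varepsilon A+O_{\mathcal H}(\|\delta\|^2)+o_{\mathcal H}(\varepsilon^n),\tag{11}$$

where the final term does not depend on $\theta'$. On the ball, $\|\delta\|\lesssim\eta_0+\varepsilon$, so (10) yields

$$\|\delta\|^2\lesssim|A|^2+\varepsilon^4\lesssim(\eta_0+\varepsilon)|A|+\varepsilon^4 .$$

For small $\eta_0$ and $\varepsilon$, the middle term of (11) therefore has norm at most $\frac\lambda2|A|+O(\varepsilon^4)$. Lemma 2 completes the proof. □

### 3.3 Reading off the four regimes

*Proof of Theorem 1.* Fix $0<\eta\le\eta_0$. By Theorem 3, in the first three rows it suffices to show that the minimum of $|A|$ over feasible candidates has the stated order. Every candidate constructed below tends to $\theta_0$, so it lies in the ball for small $\varepsilon$.

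**Inadequate budget.** Since $\mathcal K$ is a closed cone not containing $a+b$, every feasible candidate has

$$\|\delta\|\ge\varepsilon\operatorname{dist}(a+b,\mathcal K)\gtrsim\varepsilon.$$

Thus $|A|\gtrsim\varepsilon$ by (10). The feasible candidate $\theta_0$ has $|A|=O(\varepsilon)$.

**Adequate budget, $\mathsf S_2$ fails.** The candidate $\bar\theta$ is feasible and has $|A|=O(\varepsilon^2)$. If some neuron has both $p_i\ne0$ and $r_i\ne0$, then $v_ip_ir_i\neq0$ and $|A_{i2}|\gtrsim\varepsilon^2$. Otherwise, after exchanging the tasks if necessary, some neuron has $p_i\ne0$, $r_i=0$ and $s_i\notin\mathbb Rv_i$. For every choice of $c_i$,

$$|A_{i1}|=|\bar v_ic_i+\varepsilon^2s_ip_i|\ge\varepsilon^2|p_i|\operatorname{dist}(s_i,\mathbb R\bar v_i)\gtrsim\varepsilon^2,$$

because the distance tends to $\operatorname{dist}(s_i,\mathbb Rv_i)>0$.

**Adequate budget, $\mathsf S_2$ holds, $\mathsf S_\infty$ fails.** After exchanging the tasks if necessary, some neuron has $p_i\ne0$, $r_i=0$ and $s_i\ne0$. Every candidate then has

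$$|A_{i2}|=\tfrac12\varepsilon^3|s_ip_i^2|\gtrsim\varepsilon^3 .$$

For the upper bound, $\mathsf S_2$ supplies scalars $\gamma_i$ with $q_ir_i+s_ip_i=\gamma_iv_i(p_i+r_i)$ for every $i$. Take $d_i=0$ and $c_i=-\varepsilon^2\gamma_i(p_i+r_i)$. Then $A_{i0}=0$, $A_{i1}=(\bar v_i-v_i)c_i=O(\varepsilon^3)$, and $A_{i2}=O(\varepsilon^3)$. This candidate is feasible, since

$$W'-W=\varepsilon\operatorname{Diag}(1-\varepsilon\gamma_i)(P+R),\qquad V'-V=\varepsilon(Q+S),$$

and scaling rows cannot increase rank.

**Adequate budget, $\mathsf S_\infty$ holds.** At each neuron, either one task changes nothing, or both change only the readout, on which the output depends linearly. In either case the neuron contributes equally to $f_{\bar\theta}$ and $g_\varepsilon$. The candidate $\bar\theta$ is feasible, so $E(\varepsilon)=0$. □

## 4 WHAT THE PROOF NO LONGER NEEDS

Table 2 lists the steps of the original argument that have been removed or replaced.

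Table 2: The two proofs compared. Numbering in the left column refers to Anonymous (2026).

| Original step | In this proof |
|---|---|
| Differentiate a feature relation twice, separate neurons, examine both tails of each, and evaluate at a root of $2-z^2$ (Appendix B) | One tail comparison (8) separates neurons and derivative orders together |
| $C^4$ regularity of the parameter map into $\mathcal H$ (Lemma 9) | Scalar Taylor expansion to second order |
| Solvability and uniqueness for the quadratic repair equation (Theorem 3) | One candidate is substituted into (9) |
| Third-order expansion along the repaired path (Appendix D.2) | Not needed, since the obstruction is already in $A_{i2}$ |
| Local inverse estimate and two localizations of minimizers (Lemma 9, Appendix D.3) | One absorption of $\|\delta\|^2$, valid for all candidates |

Using fewer derivatives is what lowers the moment requirement, and the resulting exponent cannot be reduced further.

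**Proposition 4 (Optimality of the fourth moment).** *There is an instance with an adequate budget that satisfies Assumption 1 except for its moment condition, has $\mathbb E_\mu\|x\|^\nu<\infty$ for every $0<\nu<4$, and has $E(\varepsilon)/\varepsilon^2\to\infty$ for each sufficiently small $\eta>0$.*

Appendix A gives the example. It plays no part in the proof of Theorem 1.

## 5 LIMITATIONS AND CONCLUSION

Lemma 2 is narrower than the independence lemma of Anonymous (2026), which allows inhomogeneous coefficients and an affine term. With fixed biases, only homogeneous coefficients arise, and this is why the powers of $t$ in (8) are distinct. We have not revisited that paper's separate results on scale-dependent directions, exact width, or calibration.

The classification itself is recovered in full under a weaker moment hypothesis. In the coefficients (9), a rank deficit forces a first-order displacement from the merge. Input overlap or readout mismatch leaves a coefficient of order $\varepsilon^2$. When neither occurs, the term $\frac12\varepsilon^3(q_ir_i^2+s_ip_i^2)$ remains, and it vanishes at every neuron exactly when the merge is already exact.

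## AI USE STATEMENT

An AI system (Claude) developed the arguments and wrote this paper. The proofs rely on no numerical computation and have not been formally verified or peer reviewed.

## REFERENCES

Anonymous. Repairing Nonlinear Model Merges: A Rank–Width Separation for GELU Networks. Submission to the *International Conference on Learning Representations 2027*, 2026.

Ivan Bioli, Isabella Carla Gonnella, Carlo Marcati, and Federico Pichi. Irreducible Shallow tanh Neural Networks Are a Manifold. *arXiv:2611.30553*, 2026.

Jiahua Chen. Optimal Rate of Convergence for Finite Mixture Models. *Annals of Statistics*, 23, 1995.

Elisabeth Gassiat and Ramon van Handel. The Local Geometry of Finite Mixtures. *Transactions of the American Mathematical Society*, 366, 2014.

Philippe Heinrich and Jonas Kahn. Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation. *Annals of Statistics*, 46, 2018.

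Dan Hendrycks and Kevin Gimpel. Gaussian Error Linear Units (GELUs). *arXiv:1606.08415*, 2016.

Ido Nitzan Hidekel and Dan Raviv. Watch Where You Linearize: Predicting and Correcting Model-Merging Interference. *arXiv:2611.25000*, 2026.

Edward J. Hu, Yelong Shen, Phillip Wallis, Zeyuan Allen-Zhu, Yuanzhi Li, Shean Wang, Lu Wang, and Weizhu Chen. LoRA: Low-Rank Adaptation of Large Language Models. *International Conference on Learning Representations*, 2022.

Gabriel Ilharco, Marco Tulio Ribeiro, Mitchell Wortsman, Suchin Gururangan, Ludwig Schmidt, Hannaneh Hajishirzi, and Ali Farhadi. Editing Models with Task Arithmetic. *International Conference on Learning Representations*, 2023.

Antonij Mijoski and Marko Karbevski. Can an MLP Absorb Its Own Skip Connection Exactly? *arXiv:2604.23705*, 2026.

Huy Nguyen, Nhat Ho, and Alessandro Rinaldo. On Least Square Estimation in Softmax Gating Mixture of Experts. *arXiv:2402.02952*, 2024.

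Henry Teicher. Identifiability of Finite Mixtures. *Annals of Mathematical Statistics*, 34, 1963.

Leyang Zhang. Linear Independence of Generalized Neurons and Related Functions. *arXiv:2410.03693*, 2024.

## A PROOF THAT THE FOURTH MOMENT IS OPTIMAL

Take $m=k=1$ and $d=2$, with

$$z_1=x_1,\qquad v_1=1,\qquad p_1=r_1=x_2,\qquad q_1=s_1=0,\qquad R_W=R_V=1.$$

Let $x_1$ be uniform on $(0,1)$, and let $x_2$ be independent of it with density $4t^{-5}$ on $(1,\infty)$. All moments of order below four are finite, so every network lies in $\mathcal H$ and the minimum (5) is attained. However, $\mathbb Ex_2^4=\infty$.

Let $\mu_0$ be $\mu$ conditioned on $x_2<2$. This law satisfies Assumption 1, and $\|\cdot\|_{L^2(\mu_0)}\lesssim\|\cdot\|_{\mathcal H}$. Fix any $\eta>0$ no larger than the radius that Theorem 3 provides for $\mu_0$.

Suppose that $E(\varepsilon)=O(\varepsilon^2)$ along a sequence $\varepsilon\downarrow0$, with minimizers $\bar\theta+\delta_\varepsilon$. Theorem 3 for $\mu_0$ and (10) give $\delta_\varepsilon=O(\varepsilon^2)$. Pass to a subsequence on which $\delta_\varepsilon/\varepsilon^2\to(c_*,d_*)$, with $c_*$ a linear form and $d_*$ a scalar. The expansions in the proof of Theorem 3 hold at each fixed $x$, and give

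$$\varepsilon^{-2}\big(f_{\bar\theta+\delta_\varepsilon}-g_\varepsilon\big)(x)\ \longrightarrow\ d_*\sigma(x_1)+c_*(x)\sigma'(x_1)+x_2^2\sigma''(x_1).$$

By Fatou's lemma, this limit belongs to $\mathcal H$. Its first two terms also belong to $\mathcal H$. The third does not, because $\sigma''\ge\phi(1)>0$ on $(0,1)$ and $\mathbb Ex_2^4=\infty$. This contradiction proves Proposition 4. □
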